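\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Estimation Error of Neural Networks with\\ Mutual Angular Regularization in Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to control overfitting in a latent variable model is to keep its components apart. For a neural network with $m$ hidden units whose weight vectors have pairwise angles at least $\theta$, Xie, Deng and Xing bounded the estimation error from $n$ samples by a quantity of order at least $\sqrt{m(1+m\cos\theta)/n}$. In that bound the angle acts only through the operator norm of the weight matrix, and the input dimension $d$ plays no role. We determine the minimax estimation error, up to logarithmic factors, jointly in $m$, $\theta$, $n$ and $d\ge m$, for activations that are given by a power series on the range of the pre-activations and have nonzero slope at the origin. The error passes through as many as six regimes as $n$ grows. Once the linear part of the network has been learned, it is governed by $1+m\cos^k\theta$, where $k$ is the first nonlinear degree of the activation: $k=3$ for sigmoid and tanh, and $k=2$ for softplus and GELU. Later it decays as $n^{-3/5}$ (if $k\ge3$), as $n^{-2/3}$ and as $n^{-1}$. The rate is attained under every distribution by the average of two clipped networks, and by empirical risk minimization when the model is well specified. We also prove that an operator norm constraint cannot give this rate.
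\end{abstract}

\section{Introduction}

Many models in machine learning describe data through a collection of components, such as topics, dictionary atoms or hidden units. Components learned without restriction tend to be redundant, and several regularizers have been designed to make them diverse \citep{zou2012,xie2015a,xie2017}. The mutual angular regularizer of \citet{xie2015a} measures diversity by the non-obtuse angles between the components. Its statistical justification is their Theorem~5. Consider networks with one hidden layer of $m$ units, bounded weights and pairwise angles at least $\theta$, and put
\[
\mu=\cos\theta,\qquad \kappa=1+(m-1)\mu .
\]
That theorem bounds the estimation error under the squared loss by $O(\sqrt{m\kappa/n})$ if the activation vanishes at zero, and by $O(m/\sqrt n)$ otherwise.

This bound leaves three questions open. 1) Its proof uses the angles only to show that the squared operator norm of the weight matrix is $O(\kappa)$. Is an angular constraint worth more than this consequence of it? 2) The bound ignores the input dimension $d$. What is the true error when $d$ is given, and for which sample sizes does diversity reduce it? 3) The activation enters only through its Lipschitz constant and its value at zero. Do some smooth activations benefit from diversity more than others?

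In this paper we answer these questions for smooth activations and $m\le d$. This is the range in which the regularizer was introduced, since its definition assumes linearly independent components. Let $k\ge2$ be the degree of the first nonlinear term in the Taylor series of the activation. We show that for $n\ge\kappa$ the minimax estimation error is, up to logarithmic factors,
\begin{equation}\label{eq:rho}
\rho=\min\Big\{\sqrt{\frac{\kappa}{n}},\ \ \frac dn+\frac1{\sqrt n}+\Lambda,\ \ \frac{md}{n}\Big\},
\end{equation}
where
\begin{equation}\label{eq:Lambda}
\Lambda=\min\Big\{\Big(\frac{m\mu^k}{n}\Big)^{1/2},\ \Big(\frac{m^2\mu^{2k-2}d}{n^3}\Big)^{1/5},\ \Big(\frac{md}{n^2}\Big)^{1/3}\Big\}.
\end{equation}
The two outer entries of Eq.(\ref{eq:rho}) are the easy ones. The first follows from the power series argument of \citet{vardi2022} combined with a Gram matrix estimate, and the last comes from counting parameters. Our contribution is the middle entry, together with the proof that the whole expression is sharp. For example, take tanh units with $d=m$, $\cos\theta=m^{-1/3}$ and $n=m^2$. The bound of \citet{xie2015a} has order $m^{-1/6}$, and no argument that uses the angles only through the operator norm can go below $m^{-2/3}$. The true error is $m^{-1}$ up to logarithms.

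Our contributions are the following.
\begin{itemize}
\item We prove an estimation error bound of order $\rho\log n$ under every distribution, for the average of two clipped networks. The empirical risk minimizer satisfies a bound of order $\rho\log^3n$ plus a multiple of the approximation error (Theorem~\ref{thm:upper}).
\item We prove that no estimator improves on $\rho$ by more than a factor of order $\log^{(k-1)/2}(em)$, even in a well specified model (Theorem~\ref{thm:lower}).
\item When $\cos\theta$ is polynomially small in $m$, we extend both results to Lipschitz activations that are smooth near the origin. This covers sigmoid and tanh with arbitrary fixed norm bounds (Theorem~\ref{thm:large}).
\item We show that the error can be polynomially larger if the angular constraint is replaced by the operator norm bound that it implies (Theorem~\ref{thm:op}).
\end{itemize}

Section~2 discusses earlier work. Section~3 states and proves the theorems, and Section~4 concludes. The lemmas are proved in the appendices.

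\section{Related Works}

\paragraph*{Diversity-Inducing Regularization}
The estimation error bound of \citet{xie2015a} also appears in \citet{xie2015b}. \citet{xie2017} imposed near-orthogonality as a hard constraint and obtained a bound of the same form. \citet{laakom2021} measured diversity by distances between the outputs of the hidden units. In these analyses diversity reduces the bound on $\sup|f|$, while the Rademacher complexity of the networks is bounded without it, and the rate in $n$ is $n^{-1/2}$.

\paragraph*{Generalization Performance of Neural Networks}
Bounds of order $md\log n/n$ go back to \citet{barron1994}, and \citet{klusowski2017} proved minimax lower bounds for combinations of ridge functions without angular constraints. Norm-based bounds that are free of the width and the dimension were developed by \citet{golowich2018}, \citet{magen2023} and \citet{shamir2026}, among others. The closest work is \citet{vardi2022}. They showed that an operator norm bound does not remove the dependence on the width if the activation has a kink at zero, and that it does for activations given by a suitable power series. We use their expansion of a network into tensor powers. Their upper bounds are dimension-free, and they raised the question of what happens in a fixed dimension for norm-bounded classes. Theorem~\ref{thm:op} shows that our rate cannot follow from any bound in terms of the operator norm, the Frobenius norm and the row norms.

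\paragraph*{Tools from Learning Theory}
Several of our tools are borrowed. Tensor powers were used to study nearly orthogonal vectors by \citet{welch1974}. Treating the top eigenspace separately is standard for kernel classes \citep{mendelson2002}. Gaussian smoothing with the variational formula for entropy was used by \citet{catoni2017}, and for random tensors by \citet{adenali2025}. Our two-step estimator is a variant of the star estimator of \citet{audibert2007} and of the midpoint estimator in \citet{kanade2024}, and we analyze it through the offset process of \citet{liang2015}. The chaining in Lemma~\ref{lem:rem} follows an idea of \citet{srebro2010}. The new steps are the decomposition in Lemma~\ref{lem:dec} and the matching construction in Lemma~\ref{lem:random}.

\section{Analysis}

Let $L(f)=\E(f(x)-y)^2$, and let $\hat L(f)$ be the average loss on $n$ i.i.d.\ samples. Let $f^*$ and $\hat f$ minimize $L$ and $\hat L$ over the hypothesis set $\F$. The estimation error of an estimator $\bar f$ is $L(\bar f)-L(f^*)$. With $\eta(x)=\E[y\mid x]$, we call $\mathcal A=\E(f^*(x)-\eta(x))^2$ the approximation error. The model is well specified if $\mathcal A=0$.

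\subsection{Setup}\label{sec:setup}

We use the network of \citet[Section~5.1]{xie2015a}. The angle condition, which they assume to hold with some probability, is here part of the definition of the class.
\begin{itemize}
\item Data: $x\in\R^d$ with $\|x\|_2\le C_1$, and $|y|\le C_2$.
\item Hidden weights: $\|w_j\|_2\le C_3$, and $|w_i\cdot w_j|\le\mu\|w_i\|_2\|w_j\|_2$ for $i\ne j$, where $\mu=\cos\theta\in[0,1]$.
\item Hypothesis set: $\F$ consists of the functions $f(x)=\sum_{j=1}^m\alpha_jh(w_j\cdot x)$ with $\|\alpha\|_2\le C_4$.
\item Activation: $h(t)=\sum_{l\ge0}a_lt^l$ with radius of convergence greater than $C_1C_3$. We assume that $a_1\neq0$ and that $h$ is not affine, and put $k=\min\{l\ge2:a_l\ne0\}$.
\item Sizes: $1\le m\le d$ and $n\ge\kappa$.
\end{itemize}
The error function ($k=3$) and GELU ($k=2$) qualify for all $C_1,C_3$. Sigmoid ($k=3$) and softplus ($k=2$) qualify if $C_1C_3<\pi$, and tanh ($k=3$) if $C_1C_3<\pi/2$. Larger weights are treated in Section~\ref{sec:ext}.

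Positive constants $c,C$, and those implicit in $\asymp$, depend only on $h$ and $C_1,\dots,C_4$ unless stated otherwise. Rescaling the variables and replacing $h(t)$ by $C_4h(C_1C_3t)/C_2$ divides all losses by $C_2^2$. We therefore take $C_1=\dots=C_4=1$. A function is identified with its vector of values on the sample, and $\|u\|_n^2=\frac1n\sum_iu_i^2$. The letter $g$ denotes a standard Gaussian vector. Tensors carry the Euclidean norm.

Besides $\hat f$ we consider a two-step estimator. Let $\mathcal G$ consist of the members of $\F$ with their outputs clipped to $[-1,1]$, and define
\begin{equation}\label{eq:est}
\phi_1\in\arg\min_{\phi\in\mathcal G}\hat L(\phi),\quad
\phi_2\in\arg\min_{\phi\in\mathcal G}\Big\{\hat L\Big(\frac{\phi_1+\phi}2\Big)+\frac18\|\phi_1-\phi\|_n^2\Big\},\quad
\tilde f=\frac{\phi_1+\phi_2}2 .
\end{equation}
All these minimizers exist because the parameter set is compact.

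\subsection{Estimation Error}

\begin{theorem}\label{thm:upper}
Let $\rho$ be given by Eq.(\ref{eq:rho}). For every distribution as in Section~\ref{sec:setup} and every $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:
\begin{align}
L(\tilde f)-L(f^*)&\le C\Big(\rho\log(2n)+\frac{\log(2/\delta)}n\Big),\label{eq:up1}\\
L(\hat f)-L(f^*)&\le C\Big(\mathcal A+\rho\log^3(2n)+\frac{\kappa\log(2/\delta)}n\Big).\label{eq:up2}
\end{align}
\end{theorem}

Table~\ref{tab} lists the regimes of $\rho$. The dimension-free rate describes only the first row. In the third and fourth rows the angle enters through higher powers of $\cos\theta$, and in the last two it has no effect.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
Sample size & Order of $\rho$\\ \hline
$\kappa\le n\le d^2/(m\mu)$ & $(m\mu/n)^{1/2}$\\
$d^2/(m\mu)\le n\le d^2/(m\mu^k)$ & $d/n$\\
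$d^2/(m\mu^k)\le n\le d^2/(m\mu^{k+4})$ & $(m\mu^k/n)^{1/2}$\\
$d^2/(m\mu^{k+4})\le n\le d^2/(m\mu^{6k-6})$ & $(m^2\mu^{2k-2}d/n^3)^{1/5}$\\
$d^2/(m\mu^{6k-6})\le n\le m^2d^2$ & $(md/n^2)^{1/3}$\\
$m^2d^2\le n$ & $md/n$\\ \hline
\end{tabular}
\caption{The rate when $m\mu^{2k-2}\ge1$. The fourth range reduces to a point if $k=2$.}
\label{tab}
\end{table}

\subsubsection{Proof}

The idea is to set aside a linear space of dimension $O(Rd)$, which costs $Rd/n$ to learn, and to bound the Gaussian complexity of what remains. The remainder is governed by the nonincreasing function
\[
\Phi(R)=m\min\Big\{\mu^k,\ \frac{\mu^{k-1}}{\sqrt R},\ \frac1R\Big\}.
\]
Comparing its three entries with those of Eq.(\ref{eq:Lambda}) gives, for $t>0$,
\begin{equation}\label{eq:fix}
t\ge\Lambda\ \Longrightarrow\ \Phi(nt/d)\le nt^2,\qquad\quad t\le\Lambda\ \Longrightarrow\ \Phi(nt/d)\ge nt^2 .
\end{equation}
The angles are used only through the first lemma.\footnote{The lemmas of this subsection are proved in Appendix~\ref{app:up}.}

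\begin{lemma}\label{lem:gram}
Let $l\ge1$, and let $\alpha$, $w_j$ and $x$ be as in Section~\ref{sec:setup}. Then $\|\sum_j\alpha_jw_j^{\otimes l}\|^2$ and $\sum_j(w_j\cdot x)^{2l}$ are at most $1+(m-1)\mu^l$. For every positive semidefinite operator $S$ on $(\R^d)^{\otimes l}$,
\[
\sum_j\ip{w_j^{\otimes l}}{Sw_j^{\otimes l}}\le\min\{\tr S,\ m\|S\|_{op}\}+m\mu^l\sqrt{\|S\|_{op}\tr S}.
\]
\end{lemma}

We also need a bound for one unit that adapts to its weight vector.

\begin{lemma}\label{lem:smooth}
Let $M:(\R^d)^{\otimes l}\to\R^n$ be linear and let $\beta>0$. With independent standard Gaussian vectors $\zeta_1,\dots,\zeta_l$, put
\[
v(w)=\E\big\|M\big((w+\sqrt\beta\zeta_1)\otimes\dots\otimes(w+\sqrt\beta\zeta_l)\big)\big\|_2^2 .
\]
There is a function $\Gamma(g)\ge0$ with $\E\Gamma\le2l/\beta+2$ such that $\ip g{Mw^{\otimes l}}^2\le\Gamma(g)v(w)$ for all $\|w\|_2\le1$.
\end{lemma}

Together they give the decomposition, which is the main step.

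\begin{lemma}\label{lem:dec}
Fix $x_1,\dots,x_n$ in the unit ball. For each $R\in[1,m]$ there is a subspace $V\subset\R^n$ with $\dim V\le CRd$ such that the orthogonal projection $\Pi$ onto $V^\perp$ satisfies
\[
\E\sup_{f\in\F}\ip g{\Pi f}\le C\sqrt{n(1+\Phi(R))}.
\]
Moreover, $\E\sup_{f\in\F}\ip g{f-f(0)}\le C\sqrt{n\kappa}$.
\end{lemma}

Let $L_h$ be the Lipschitz constant of $h$ on $[-1,1]$. Lemma~\ref{lem:gram} gives $|f(x)-f(0)|\le L_h\sqrt\kappa$ on the unit ball. Put
\[
\F_0=\{f\in\F:|f(0)|\le2+L_h\sqrt\kappa\}.
\]
Members of $\F_0$ are bounded by $C\sqrt\kappa$. Any other member of $\F$ has constant sign and absolute value above $2$, so its loss exceeds that of the zero function everywhere. Hence $f^*,\hat f\in\F_0$, and every member of $\mathcal G$ is a clipped member of $\F_0$ or one of the constants $\pm1$.

Note that $1/n\le\rho\le1$. For $A\ge1$, call $U\subset\R^n$ \emph{$A$-admissible} if for every $\epsilon\in(0,1]$ it has an $\epsilon$-cover in $\|\cdot\|_n$ whose cardinality has logarithm at most
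\[
A\big(n\rho\log(2n/\epsilon)+n\rho^2/\epsilon^2\big).
\]
Up to a constant factor in $A$, this property is preserved when uniformly Lipschitz functions are applied coordinatewise to one or two admissible sets.

\begin{lemma}\label{lem:ent}
On every sample, $\F_0$ is $C$-admissible.
\end{lemma}

\begin{lemma}\label{lem:offset}
Let $\lambda>0$ and $r=\rho\log(2n)+\log(2/\delta)/n$.
\begin{enumerate}
\item[(a)] Let $U\subset\R^n$ be $A$-admissible, and let $\xi_i$ be independent and centered with $|\xi_i|\le2$. With probability at least $1-\delta$, $\ \sup_{u\in U}\frac1n\sum_i(\xi_iu_i-\lambda u_i^2)\le C_\lambda Ar$.
\item[(b)] Let $U$ be a class of functions of $(x,y)$ that is bounded by $4$ and is $A$-admissible on every sample. Write $P$ and $P_n$ for the population and sample means. With probability at least $1-\delta$, all $u\in U$ satisfy $Pu\le P_nu+\lambda P_nu^2+C_\lambda Ar$.
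\end{enumerate}
\end{lemma}

We can now prove Eq.(\ref{eq:up1}). Let $\phi^*$ be the clipped version of $f^*$, so that $L(\phi^*)\le L(f^*)$. The second objective in Eq.(\ref{eq:est}), evaluated at $\phi^*$, equals
\[
\tfrac12\hat L(\phi_1)+\tfrac12\hat L(\phi^*)-\tfrac18\|\phi_1-\phi^*\|_n^2\le\hat L(\phi^*)-\tfrac18\|\phi_1-\phi^*\|_n^2 .
\]
Since $\tilde f-\phi^*=(\phi_1-\phi^*)+\frac12(\phi_2-\phi_1)$, it follows that
\[
\hat L(\tilde f)-\hat L(\phi^*)\le-\tfrac18\big(\|\phi_1-\phi^*\|_n^2+\|\phi_1-\phi_2\|_n^2\big)\le-\tfrac1{10}\|\tilde f-\phi^*\|_n^2 .
\]
The functions $u=(\frac{\phi+\phi'}2-y)^2-(\phi^*-y)^2$ with $\phi,\phi'\in\mathcal G$ are bounded by $4$, and they form a $C$-admissible class by Lemma~\ref{lem:ent}. The one that corresponds to $\tilde f$ has $|u|\le4|\tilde f-\phi^*|$, so $P_nu+P_nu^2/160\le0$. Lemma~\ref{lem:offset}(b) with $\lambda=1/160$ gives Eq.(\ref{eq:up1}).

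For Eq.(\ref{eq:up2}), put $\xi_i=y_i-\eta(x_i)$ and $u=\hat f-f^*$. Minimality of $\hat f$ gives $\|\hat f-\eta\|_n^2\le\|f^*-\eta\|_n^2+\frac2n\ip\xi u$. Also $\frac12\|u\|_n^2\le\|\hat f-\eta\|_n^2+\|f^*-\eta\|_n^2$. Adding the second inequality to twice the first yields
\[
\|\hat f-\eta\|_n^2\le3\|f^*-\eta\|_n^2+\frac4n\sum_i\Big(\xi_iu_i-\frac{u_i^2}8\Big).
\]
By Lemma~\ref{lem:offset}(a), applied to $\F_0-f^*$ conditionally on the inputs, the last term is at most $Cr$ with probability $1-\delta/3$. By Bernstein's inequality, $\|f^*-\eta\|_n^2\le2\mathcal A+C\kappa\log(3/\delta)/n$ with probability $1-\delta/3$.

To pass to the population we use Theorem~1 of \citet{srebro2010}. For the squared loss it implies the following. If the losses of a class are bounded by $b$ and its worst-case Rademacher complexity is $\mathcal R_n$, then with probability $1-\delta$ every member has risk at most twice its empirical risk plus $C(\mathcal R_n^2\log^3(2n)+b\log(2/\delta)/n)$, with $C$ universal. We apply this to $\F_0$ with labels $\eta(x)$ and confidence $\delta/3$. Here $b\le C\kappa$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones, so the last claim of Lemma~\ref{lem:dec} and the bound on $f(0)$ give $\mathcal R_n\le C\sqrt{\kappa/n}$. Finally, $\kappa/n\le\rho$ because $\kappa\le\min\{n,d\}$, and $L(\hat f)-L(f^*)\le P(\hat f-\eta)^2$. This proves Eq.(\ref{eq:up2}). \qed

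\subsubsection{Extensions}\label{sec:ext}

\paragraph{Large Weights}
If the units are nearly orthogonal, the Taylor series need not converge on the whole range of the pre-activations.

\begin{theorem}\label{thm:large}
Replace the assumption on the activation by the following: $h$ is Lipschitz on $[-C_1C_3,C_1C_3]$ and infinitely differentiable near $0$, $h'(0)\ne0$, and $k=\min\{l\ge2:h^{(l)}(0)\neq0\}$ is finite. Suppose that $m\mu^K\le1$ for an integer $K\ge k$. Then Theorem~\ref{thm:upper} holds with both right hand sides multiplied by $\log^3(2n)$, and with $C$ depending also on $K$.
\end{theorem}

One more lemma is needed, for the Taylor remainder.

\begin{lemma}\label{lem:rem}
Suppose that $q(0)=0$ and $|q(t)-q(t')|\le\max\{|t|,|t'|\}^K|t-t'|$ on $[-1,1]$. Then on every sample
\[
\E\sup_{\alpha,w_1,\dots,w_m}\sum_{i}g_i\sum_j\alpha_jq(w_j\cdot x_i)\le C\sqrt{n(1+m\mu^K)}\,\log^{3/2}(2n).
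\]
\end{lemma}

To prove Theorem~\ref{thm:large}, write $h$ as its Taylor polynomial of degree $K$ plus a remainder. The remainder is a constant multiple of a function $q$ as in Lemma~\ref{lem:rem}. This follows from Taylor's theorem near $0$ and from the Lipschitz property elsewhere. Apply Lemma~\ref{lem:dec} to the polynomial and Lemma~\ref{lem:rem} to the remainder. An orthogonal projection does not increase a Gaussian average, so both bounds of Lemma~\ref{lem:dec} hold for $h$ with an extra factor $C\log^{3/2}(2n)$. The admissibility constant in Lemma~\ref{lem:ent} and the bound on $\mathcal R_n^2$ therefore grow by a factor $C\log^3(2n)$. The rest of the proof uses only that $h$ is Lipschitz. \qed

\paragraph{More Units than Dimensions}
The proof of Eq.(\ref{eq:up1}) uses $m\le d$ only for the middle entry of $\Phi$. Hence Eq.(\ref{eq:up1}) holds for all $m$ and $d$ once the middle entry of Eq.(\ref{eq:Lambda}) is deleted. We do not claim that it is sharp for $m>d$.

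\subsection{Lower Bound}

We next show that every regime of $\rho$ is necessary. The estimator may output any function.

\begin{theorem}\label{thm:lower}
Let $h$ be as in Section~\ref{sec:setup} or as in Theorem~\ref{thm:large}. For all $m\le d$, $\mu\in[0,1]$ and $n\ge\kappa$, and for every estimator $\bar f$, there is a well specified distribution under which, with probability at least $1/10$,
\[
L(\bar f)-L(f^*)\ge\frac{c\,\rho}{\log^{(k-1)/2}(em)} .
\]
\end{theorem}

\subsubsection{Proof}

Call a level $t$ \emph{unavoidable} if every estimator has estimation error at least $ct$, with probability at least $1/10$, under some well specified distribution. We start with a standard reduction to testing.\footnote{The lemmas of this subsection are proved in Appendix~\ref{app:low}.}

\begin{lemma}\label{lem:test}
Let $T\subset[-\frac12,\frac12]^N$ consist of vectors of values of members of $\F$ at $N$ fixed distinct points of the unit ball. Suppose that $T$ has diameter at most $\gamma$ in $\|\cdot\|_N$ and that $\E\sup_{t\in T}\ip gt\ge c_0\gamma N$. Then $\min\{\gamma^2,N/n\}$ is unavoidable, with a constant depending only on $c_0>0$.
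\end{lemma}

We apply it to three families of networks. In the first the units share a common direction, in the second they are orthogonal, and in the third they have small inner products of both signs. Put $m_0=2^{k+6}$ and $\ell=\log^{(k-1)/2}(em)$.

\begin{lemma}\label{lem:linear}
The level $\min\{\sqrt{\kappa/n},\,d/n\}$ is unavoidable.
\end{lemma}

\begin{lemma}\label{lem:orth}
If $m\ge m_0$ and $R\in[1,m]$, then $\min\{Rd/n,\ 1/(Rd)\}$ is unavoidable.
\end{lemma}

\begin{lemma}\label{lem:random}
If $m\ge m_0$ and $R\in[1,m]$, then $\min\{Rd/n,\ \Phi(R)/(\ell^2Rd)\}$ is unavoidable.
\end{lemma}

To deduce Theorem~\ref{thm:lower}, let
\[
t=\ell^{-1}\min\big\{md/n,\ \max\{n^{-1/2},\Lambda\}\big\},
\]
so that $\rho\le d/n+2\ell t$. If $t\le d/n$ or $m<m_0$, then $\rho/\ell\le C\min\{\sqrt{\kappa/n},d/n\}$, and Lemma~\ref{lem:linear} applies. Otherwise $\rho\le3\ell t$ and $R=nt/d\in[1,m]$. Since $\ell t\le\max\{n^{-1/2},\Lambda\}$, Eq.(\ref{eq:fix}) gives
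\[
\max\{1,\Phi(R)\}\ge\max\{1,\Phi(n\ell t/d)\}\ge n\ell^2t^2 .
\]
As $Rd=nt$, one of Lemmas~\ref{lem:orth} and~\ref{lem:random} shows that $t$ is unavoidable. \qed

\subsubsection{Extensions}

\paragraph{Operator Norm Constraints}
Let $\F_{op}$ be defined like $\F$, with the angle condition replaced by $\|W\|_{op}^2\le\kappa$, where $W$ has rows $w_j$. By Lemma~\ref{lem:gram}, $\F\subset\F_{op}$.

\begin{theorem}\label{thm:op}
For the class $\F_{op}$, the level $t=\min\{\sqrt{\kappa/n},\ (md/n^2)^{1/3},\ md/n\}$ is unavoidable.
\end{theorem}

Thus the gains in the second, third and fourth rows of Table~\ref{tab} come from the angles themselves.

\begin{proof}
If $t\le d/n$ or $m<m_0$, use Lemma~\ref{lem:linear}. Otherwise let $R=nt/d\in[1,m]$. The networks in the proof of Lemma~\ref{lem:orth} have $p\le m$ orthonormal active units, where $p\asymp R$. Repeat each unit $s=\lfloor\min\{\kappa,m/p\}\rfloor$ times, divide its output weight by $\sqrt s$, and give the unused units zero weights. The new networks lie in $\F_{op}$ and their values are multiplied by $\sqrt s$. These values have order $\sqrt{s/(Rd)}\le1$, so a constant rescaling of $\alpha$ puts them in $[-\frac12,\frac12]$. The proof of Lemma~\ref{lem:test} applies equally to $\F_{op}$. It shows that $\min\{Rd/n,\ \kappa/(Rd),\ m/(R^2d)\}$ is unavoidable, and this minimum equals $t$.
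\end{proof}

\section{Conclusions}

We have determined, up to logarithmic factors, the minimax estimation error of one-hidden-layer networks with smooth activations and $m\le d$ units at pairwise angles at least $\theta$. The angles constrain every tensor power of the weight vectors, and the operator norm records only the first of these constraints. In finite dimension the first power is learned quickly, after which the higher powers decide the error. Three questions remain open: the exact logarithmic factors, the sharp rate for $m>d$, and the sharp rate of plain empirical risk minimization in a misspecified model.

\appendix

\section{Proof of Lemmas in Estimation Error}\label{app:up}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
The Gram matrix of the tensors $w_j^{\otimes l}$ is $D+E$. Here $D\preceq I$ is diagonal, and $E$ has zero diagonal and entries bounded by $\mu^l$. Its norm is at most $1+(m-1)\mu^l$. The operator $F=\sum_jw_j^{\otimes l}(w_j^{\otimes l})^{\mathsf T}$ has the same nonzero eigenvalues. This gives the first two claims.

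By Weyl's inequality, $\lambda_i(D+E)\le1+\lambda_i(E)$. Hence the positive part of $F-I$ satisfies $\|(F-I)_+\|_F\le\|E\|_F\le m\mu^l$. Let $Q$ be the projection onto the range of $F$, which has rank at most $m$. Then $F\preceq Q+(F-I)_+$, so
\[
\tr(SF)\le\tr(SQ)+m\mu^l\|S\|_F .
\]
It remains to use $\tr(SQ)\le\min\{\tr S,m\|S\|_{op}\}$ and $\|S\|_F^2\le\|S\|_{op}\tr S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
For $z=(z_1,\dots,z_l)$ put $u(z)=M(z_1\otimes\dots\otimes z_l)$ and $X(z)=\ip g{u(z)}^2/\|u(z)\|_2^2$, with $X(z)=0$ if $u(z)=0$. Then $\E_ge^{X(z)/4}\le\sqrt2$. Let $\pi_w=N(w,\beta I)^{\otimes l}$ and $\Xi=\int e^{X/4}d\pi_0\ge1$. The relative entropy of $\pi_w$ with respect to $\pi_0$ is at most $l/(2\beta)$. The variational formula for relative entropy therefore gives, for all $\|w\|_2\le1$,
\[
\int X\,d\pi_w\le\Gamma:=\frac{2l}\beta+4\log\Xi .
\]
By Jensen's inequality, $\E\Gamma\le2l/\beta+2$. By multilinearity, $\int u\,d\pi_w=Mw^{\otimes l}$. The Cauchy--Schwarz inequality now yields $\ip g{Mw^{\otimes l}}^2\le\int X\,d\pi_w\int\|u\|_2^2\,d\pi_w\le\Gamma v(w)$.
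\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Define $M_l:(\R^d)^{\otimes l}\to\R^n$ by $M_lT=n^{-1/2}(\ip T{x_i^{\otimes l}})_{i\le n}$. Then $\|M_l\|_F\le1$, so the square of its $i$th singular value is at most $1/i$. With $T_l=\sum_j\alpha_jw_j^{\otimes l}$ we have
\begin{equation}\label{eq:series}
f-f(0)=\sqrt n\sum_{l\ge1}a_lM_lT_l .
\end{equation}
Since $\E\|M_l^{\mathsf T}g\|\le1$, $\|T_l\|\le\sqrt\kappa$ and $\sum_l|a_l|<\infty$, the last claim follows.

\emph{The subspace.} Let $x^{(b)}\in\R^n$ list the $b$th coordinates of the sample points, and let $\circ$ denote the entrywise product. Let $V$ be spanned by the following vectors:
\begin{enumerate}
\item[(i)] the constant vector and $x^{(1)},\dots,x^{(d)}$;
\item[(ii)] for each $l\ge2$, the leading $\lfloor Rd/l^2\rfloor$ left singular vectors of $M_l$;
\item[(iii)] for each $k\le l<2k-2$, all $u\circ x^{(b)}$ with $b\le d$ and $u\in U_l$, where $U_l$ is the span of the leading $\lfloor R\rfloor$ left singular vectors of $M_{l-1}$.
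\end{enumerate}
If fewer singular vectors exist, we take all of them. Then $\dim V\le CRd$. With $\Pi_l$ the projection onto $U_l^\perp$, we have
\begin{equation}\label{eq:sv}
\|\Pi M_l\|_{op}^2\le\frac{l^2}{Rd},\qquad\|\Pi_lM_{l-1}\|_{op}^2\le\frac1R .
\end{equation}
By (i), $\Pi$ annihilates the constant and linear terms of $f$. Put $\omega_l=\E\sup\ip g{\Pi M_lT_l}$, where the supremum is over all allowed weights. By Eq.(\ref{eq:series}) and $\sum_ll^2|a_l|<\infty$, it suffices to prove
\begin{equation}\label{eq:goal}
\omega_l^2\le Cl^4(1+\Phi(R))\qquad\text{for all }l\ge k .
\end{equation}
We treat the three entries of $\Phi$ in turn. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\omega_l^2\le\E\sup\sum_j\ip g{\Pi M_lw_j^{\otimes l}}^2 .
\end{equation}

\emph{First entry.} Lemma~\ref{lem:gram} and $\E\|M_l^{\mathsf T}\Pi g\|\le1$ give $\omega_l^2\le1+m\mu^l\le1+m\mu^k$.

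\emph{Third entry.} The norm of an $l$-linear form is at most twice its largest absolute value on $l$-tuples from a $\frac1{2l}$-net of the unit sphere. The net can be chosen so that there are at most $(1+4l)^{dl}$ tuples. On each tuple, $\ip g{\Pi M_l(z_1\otimes\dots\otimes z_l)}$ is a centered Gaussian variable of variance at most $l^2/(Rd)$. Hence
\[
\E\sup_{\|w\|_2\le1}\ip g{\Pi M_lw^{\otimes l}}^2\le C\,dl\log(1+4l)\frac{l^2}{Rd}\le\frac{Cl^4}R ,
\]
and Eq.(\ref{eq:cs}) gives $\omega_l^2\le Cl^4m/R$.

\emph{Second entry.} If $l\ge2k-2$, then $\min\{\mu^l,1/R\}\le\sqrt{\mu^l/R}\le\mu^{k-1}/\sqrt R$. If $\mu\sqrt R\le1$, then $\mu^l\le\mu^{k-1}/\sqrt R$. In both cases the previous two bounds suffice. So assume $k\le l<2k-2$ and $\mu\sqrt R>1$.

Apply Lemma~\ref{lem:smooth} to $M=\Pi M_l$ with $\beta=\mu/\sqrt R\le1$, and expand the tensor product in $v(w)$. Terms that contain different sets of the $\zeta_i$ are uncorrelated, and $M_l$ is invariant under permutations of the factors. Therefore
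\[
v(w)=\sum_{s=0}^l\binom ls\beta^sv_s(w),\qquad
v_s(w)=\sum_{b_1,\dots,b_s}\big\|\Pi M_l\big(w^{\otimes(l-s)}\otimes e_{b_1}\otimes\dots\otimes e_{b_s}\big)\big\|_2^2 .
\]
Since $l<2k$, Eq.(\ref{eq:cs}) gives $\omega_l^2\le C\sup\sum_{s=0}^l\beta^{s-1}\sum_jv_s(w_j)$. We bound each term.

For $s=0$, use Lemma~\ref{lem:gram} with $S=M_l^{\mathsf T}\Pi M_l$. By Eq.(\ref{eq:sv}), $R\le m\le d$ and $\mu\sqrt R>1$,
\[
\beta^{-1}\sum_jv_0(w_j)\le\frac{\sqrt R}\mu\Big(\frac{l^2m}{Rd}+\frac{lm\mu^l}{\sqrt{Rd}}\Big)\le l^2\Big(1+\frac{m\mu^{l-1}}{\sqrt R}\Big).
\]

For $s=1$, note that $M_l(w^{\otimes(l-1)}\otimes e_b)=(M_{l-1}w^{\otimes(l-1)})\circ x^{(b)}$. By (iii), this differs from $(\Pi_lM_{l-1}w^{\otimes(l-1)})\circ x^{(b)}$ by an element of $V$. Summing over $b$ and using $\|x_i\|_2\le1$ gives $v_1(w)\le\|\Pi_lM_{l-1}w^{\otimes(l-1)}\|_2^2$. Lemma~\ref{lem:gram} in degree $l-1$ and Eq.(\ref{eq:sv}) then give
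\[
\sum_jv_1(w_j)\le1+\frac{m\mu^{l-1}}{\sqrt R}.
\]

For $s\ge2$, dropping $\Pi$ gives $v_s(w)\le\frac1n\sum_i(w\cdot x_i)^{2(l-s)}$. Thus $\sum_jv_s(w_j)\le1+m\mu^{l-s}$, by Lemma~\ref{lem:gram} if $s<l$ and trivially if $s=l$. Hence
\[
\beta^{s-1}\sum_jv_s(w_j)\le1+\frac{m\mu^{l-1}}{R^{(s-1)/2}}\le1+\frac{m\mu^{l-1}}{\sqrt R}.
\]
Since $\mu^{l-1}\le\mu^{k-1}$, this completes the proof of Eq.(\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ent}]
Suppose first that $\rho=md/n$, so that $m\le n$. Two networks differ on the unit ball by at most $C\sqrt m(\|\alpha-\alpha'\|_2+\max_j\|w_j-w_j'\|_2)$. Covering the parameters gives entropy at most $Cmd\log(2n/\epsilon)$, as required.

In the other two cases there is a subspace $V$ with
\[
\dim V\le Cn\rho,\qquad\E\sup_{f\in\F}\ip g{\Pi f}\le Cn\rho .
\]
If $\rho=\sqrt{\kappa/n}$, let $V$ be the constants and use the last claim of Lemma~\ref{lem:dec}. If $\rho=d/n+n^{-1/2}+\Lambda$, use Lemma~\ref{lem:dec} with $R=n\rho/d\in[1,m]$. Eq.(\ref{eq:fix}) then gives $1+\Phi(R)\le2n\rho^2$.

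Sudakov's inequality \citep[Section~3.3]{ledoux1991} states that the Euclidean entropy of a set $T$ at radius $a$ is at most $C(\E\sup_{t\in T}\ip gt)^2/a^2$. So $\Pi\F_0$ has an $\epsilon/2$-cover in $\|\cdot\|_n$ of entropy at most $Cn\rho^2/\epsilon^2$. The set $(I-\Pi)\F_0$ lies in a ball of $V$ of $\|\cdot\|_n$-radius $C\sqrt\kappa\le C\sqrt n$. It therefore has an $\epsilon/2$-cover of entropy at most $Cn\rho\log(2n/\epsilon)$. Sums of centers from the two covers form the required cover.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:offset}]
(a) Let $\epsilon_s=2^{-s}\sqrt\rho$ for $0\le s\le S$, where $S$ is the first index with $\epsilon_S\le\rho$. Then $S\le C\log(2n)$. Choose $\epsilon_s$-covers of entropy at most $H_s=CA(n\rho\log(2n)+n\rho^2/\epsilon_s^2)$, and let $u^s$ be the center nearest to $u$.

Hoeffding's lemma gives $\E e^{t\ip\xi v}\le e^{2t^2\|v\|_2^2}$ for each fixed $v$. We use it with $t=\lambda/4$ for the centers $u^0$, and with the optimal $t$ for the links $u^s-u^{s-1}$, which have $\|\cdot\|_n$-norm at most $3\epsilon_s$. For $z\ge0$, a union bound shows that with probability at least $1-e^{-z}$, for all $u$ and $1\le s\le S$,
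\[
\ip\xi{u^0}-\frac\lambda2\|u^0\|_2^2\le\frac4\lambda(H_0+z+1),\qquad
\frac1n\ip\xi{u^s-u^{s-1}}\le C\epsilon_s\sqrt{\frac{H_s+s+z+1}n}.
\]
Also $\frac1n\ip\xi{u-u^S}\le2\rho$ and $\|u\|_n^2\ge\frac12\|u^0\|_n^2-\rho$. Summing these bounds, and using $\rho\ge1/n$, shows that the supremum is at most $C_\lambda A(\rho\log(2n)+z/n)$.

(b) Put $X=\sup_{u\in U}\{(P-P_n)u-\lambda'(P+P_n)u^2\}$ for a fixed $\lambda'>0$. Introduce an independent copy of the sample and exchange the two copies at random. This leaves the quadratic term unchanged. Jensen's inequality and the Cauchy--Schwarz inequality then give, for $t>0$,
\[
\E e^{tX}\le\E\exp\Big(2t\sup_{u\in U}\frac1n\sum_i\big(\varepsilon_iu(x_i,y_i)-\lambda'u(x_i,y_i)^2\big)\Big),
\]
where the $\varepsilon_i$ are independent uniform signs. For $t=n/(4C_{\lambda'}A)$, the tail bound in (a) shows that the right hand side is at most $2e^{n\rho\log(2n)/2}$. By Markov's inequality, $X\le C'_{\lambda'}Ar$ with probability at least $1-\delta/2$.

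Apply this to the class $\{u^2:u\in U\}$, which is $CA$-admissible, with $\lambda'=1/32$. Since $u^4\le16u^2$, we obtain $Pu^2\le3P_nu^2+CAr$. Then apply it to $U$ with $\lambda'=\lambda/4$ and substitute this bound for $Pu^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rem}]
The dual Sudakov inequality \citep[Section~3.3]{ledoux1991} states that the Euclidean unit ball has entropy at most $C(\E\|g\|_*)^2/\epsilon^2$ at radius $\epsilon$ in a seminorm $\|\cdot\|_*$. Take $\|w\|_*=\max_i|w\cdot x_i|$. Then the vectors $t=(w\cdot x_i)_{i\le n}$ have a $2^{-s}$-cover in the maximum norm of entropy at most $C4^s\log(2n)$.

For $s\ge1$, take the center nearest to $t$ and move each coordinate toward zero by $2^{-s}$, stopping at zero. Call the result $t^s$, and put $t^0=0$. Then $|t_i^s|\le|t_i|$ and $|t_i^s-t_i|\le2^{1-s}$. With $N(w)^2=\sum_i|t_i|^{2K}$, both $\|q(t^s)-q(t^{s-1})\|_2$ and $\|q(t)-q(t^s)\|_2$ are at most $C2^{-s}N(w)$.

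Let $\Gamma_s$ be the maximum of $|\ip gv|/\|v\|_2$ over the nonzero links $v=q(t^s)-q(t^{s-1})$. There are at most $\exp(C4^s\log(2n))$ links, so $\E\Gamma_s\le C2^s\sqrt{\log(2n)}$. With $S=\lceil\log_2(2n)\rceil$, we have for all $w$
\[
|\ip g{q(t)}|\le CN(w)\Big(\sum_{s=1}^S2^{-s}\Gamma_s+2^{-S}\|g\|_2\Big).
\]
The bracket does not depend on $w$ and has mean at most $C\log^{3/2}(2n)$. Finally, Lemma~\ref{lem:gram} gives $\sum_j|\alpha_j|N(w_j)\le\sqrt{n(1+m\mu^K)}$.
\end{proof}

\section{Proof of Lemmas in Lower Bound}\label{app:low}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
We may assume $\gamma>0$. Let $t_0,\dots,t_M$ be a maximal $c_0\gamma/2$-separated subset of $T$ in $\|\cdot\|_N$. Then
\[
c_0\gamma N\le\E\sup_{t\in T}\ip g{t-t_0}\le\gamma\sqrt{2N\log(M+1)}+c_0\gamma N/2 .
\]
Hence $\log(M+1)\ge c_0^2N/8$, and in particular $M\ge1$.

Choose $s\in(0,1]$ with $s^2\gamma^2=\min\{\gamma^2,c_0^2N/(16n)\}$. Each $st_i$ is realized in $\F$ by scaling $\alpha$. Let $P_i$ be the law of $n$ samples in which $x$ is uniform on the $N$ points and $y\in\{\pm1\}$ has conditional mean $st_i$. This model is well specified, and the estimation error is $\|\bar f-st_i\|_N^2$. The relative entropy between signs with means $a,b\in[-\frac12,\frac12]$ is at most $\frac43(a-b)^2$. Therefore $\mathrm{KL}(P_i\|P_0)\le\frac43ns^2\gamma^2\le\frac23\log(M+1)$.

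Birg\'e's inequality \citep[Corollary~2.18]{massart2007} states that disjoint events $A_0,\dots,A_M$ satisfy
\[
\min_iP_i(A_i)\le\max\Big\{\frac{2e}{2e+1},\ \frac{\max_i\mathrm{KL}(P_i\|P_0)}{\log(M+1)}\Big\}.
\]
Here the right hand side is below $9/10$. Apply the inequality to the disjoint events $A_i=\{\|\bar f-st_i\|_N<c_0s\gamma/4\}$.
\end{proof}

The constructions use the following completion of a set of weight vectors.

\begin{lemma}\label{lem:complete}
Let $p\le m$. Suppose that $w_1,\dots,w_p\in\R^{d-p}$ have Gram matrix $B+E$, where $B\preceq I$ is symmetric and $E$ has zero diagonal and entries bounded by $\mu$. Then for $\|\alpha\|_2\le1$, the function $\sum_{j\le p}\alpha_jh(w_j\cdot x)$ agrees with a member of $\F$ on the unit ball of $\R^{d-p}\times\{0\}$.
\end{lemma}

\begin{proof}
Append to $w_j$ the $j$th row of $(I-B)^{1/2}$. The Gram matrix becomes $I+E$, so the new vectors have norm one and satisfy the angle condition. Since $d\ge m$, we can add $m-p$ orthonormal vectors that are orthogonal to them. Give these output weight zero.
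\end{proof}

Below, $c_1>0$ is a sufficiently small constant that depends only on $h$.

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $N=\max\{1,\lfloor\min\{d/2,\sqrt{\kappa n}\}\rfloor\}$, and use the points $e_1,\dots,e_N$. Let $v$ range over $\{\pm\tau\}^N$, where $\tau=c_1\sqrt{\kappa/(mN)}\le c_1$. Since $h'(0)\neq0$, we have $|h(\tau)-h(-\tau)|\asymp\tau$.

If $m<m_0$, use one active unit with weight vector $v$ and a small constant output weight. Choose the other units orthogonal to it and to each other.

If $m\ge m_0$, let $p=2\lfloor m/4\rfloor$, $\varepsilon_j=(-1)^j$, $w_j=\varepsilon_jv$ and $\alpha_j=\varepsilon_j/\sqrt p$. The Gram matrix is $c_1^2(\kappa/m)\varepsilon\varepsilon^{\mathsf T}=B+E$, where
\[
E=c_1^2\mu(\varepsilon\varepsilon^{\mathsf T}-I),\qquad B=c_1^2\Big(\mu I+\frac{1-\mu}m\varepsilon\varepsilon^{\mathsf T}\Big)\preceq I .
\]
So Lemma~\ref{lem:complete} applies, and $f(e_b)=\frac{\sqrt p}2(h(v_b)-h(-v_b))$.

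In both cases, after scaling $\alpha$ down if necessary, the vectors of values are the vertices of a cube in $[-\frac12,\frac12]^N$ with side $\gamma\asymp\min\{1,\sqrt{\kappa/N}\}$. This set has diameter $\gamma$ and Gaussian average $\gamma N/\sqrt{2\pi}$. By Lemma~\ref{lem:test}, $\min\{1,\kappa/N,N/n\}$ is unavoidable. Since $n\ge\kappa$, this is at least $c\min\{\sqrt{\kappa/n},d/n\}$.
\end{proof}

\paragraph{A Multilinear Network}
The last two lemmas share a construction. Let $m\ge m_0$, $m'=\lfloor m/2^{k+2}\rfloor$ and $d'=\lfloor d/2\rfloor$, and let $J,D\le m'$ be positive integers. For $j\le J$ take $u_{j,1},\dots,u_{j,k-1}\in\{0,\pm1\}^D$ and $v_j\in\{\pm1\}^{d'}$. Let $0<\sigma,\tau\le c_1$. Group $j$ has one unit for each $\varepsilon\in\{\pm1\}^k$, with weights
\[
w_{j,\varepsilon}=(\varepsilon_1\sigma u_{j,1},\dots,\varepsilon_{k-1}\sigma u_{j,k-1},\varepsilon_k\tau v_j),\qquad
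\alpha_{j,\varepsilon}=\frac{\varepsilon_1\cdots\varepsilon_k}{\sqrt{2^kJ}} .
\]
There are $2^kJ\le m/4$ units, and they use $(k-1)D+d'\le3d/4$ coordinates. So there is room to apply Lemma~\ref{lem:complete}.

For $a\in[D]^{k-1}$ and $b\in[d']$, put $x_{a,b}=(e_{a_1},\dots,e_{a_{k-1}},e_b)/\sqrt k$ and $\psi_j(a)=\prod_iu_{j,i}(a_i)$. Then
\begin{equation}\label{eq:multi}
f(x_{a,b})=\frac\Delta{\sqrt J}\sum_{j=1}^J\psi_j(a)v_j(b),\qquad
\Delta=2^{-k/2}\sum_\varepsilon\varepsilon_1\cdots\varepsilon_k\,h\Big(\frac{\sigma(\varepsilon_1+\dots+\varepsilon_{k-1})+\tau\varepsilon_k}{\sqrt k}\Big).
\end{equation}
Indeed, if some $u_{j,i}(a_i)$ is zero, then the sum over $\varepsilon_i$ vanishes. Otherwise the signs can be absorbed into $\varepsilon$.

The alternating sum in $\Delta$ is the integral of $h^{(k)}(s_1+\dots+s_k)$ over the box given by $|s_i|\le\sigma/\sqrt k$ for $i<k$ and $|s_k|\le\tau/\sqrt k$. Since $h^{(k)}(0)\ne0$ and $c_1$ is small, $|\Delta|\asymp\sigma^{k-1}\tau$. Changing the sign of $\alpha$ if necessary, we may take $\Delta>0$. In both applications $\tau\le c_1/\sqrt{d'}$. As $J\le d'$, all values in Eq.(\ref{eq:multi}) are then bounded by $\Delta\sqrt J\le\frac12$.

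\begin{proof}[Proof of Lemma~\ref{lem:orth}]
Take $J=D=\min\{\lfloor R\rfloor,m'\}\asymp R$, $u_{j,i}=e_j$, $\sigma=c_1$ and $\tau=c_1/\sqrt{d'}$. Use only the $N=Jd'$ points with $a=(j,\dots,j)$. Let $Y$ be the sign matrix with rows $v_j$. By Eq.(\ref{eq:multi}), the matrix of values is $\gamma Y$, where $\gamma=\Delta/\sqrt J\asymp N^{-1/2}$.

A uniformly random $J\times d'$ sign matrix has expected operator norm at most a universal constant times $\sqrt J+\sqrt{d'}$ \citep[Section~4.4]{vershynin2018}. So there is a universal $C_*$ such that at least half of all $Y$ satisfy $\|Y\|_{op}\le C_*\sqrt{d'}$. For such $Y$, the Gram matrix of the units has norm at most $2^kc_1^2(k-1+C_*^2)\le1$. Lemma~\ref{lem:complete} applies with $E=0$ and makes the units orthonormal.

Let $T$ consist of zero and of $\gamma Y$ for these $Y$. It has diameter at most $2\gamma$. The signs of a Gaussian vector are independent of its absolute values. Choosing $Y=\sign g$ whenever this is allowed therefore gives $\E\sup_{t\in T}\ip gt\ge\gamma N/\sqrt{2\pi}$. Lemma~\ref{lem:test} completes the proof.
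\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
We may assume $\mu>0$. Take $J=m'$ and $D=\lfloor\min\{R,m'\}^{1/(k-1)}\rfloor$. Then $D^{k-1}\le R$ and $D^{k-1}\asymp R$. Since $\Phi$ is nonincreasing, we may assume $R=D^{k-1}\le J$. Use all $N=Rd'$ points $x_{a,b}$.

View $g$ as an $R\times d'$ matrix with columns $g_b$. Draw the $u_{j,i}$ independently and uniformly from $\{\pm1\}^D$, independently of $g$, and set
\[
v_j(b)=\sign(\psi_j\cdot g_b),\qquad Z=\frac1J\sum_j\psi_jv_j^{\mathsf T}.
\]
By Eq.(\ref{eq:multi}), the matrix of values is $\Delta\sqrt J\,Z$. Given the $u_{j,i}$, the columns of $Z$ are i.i.d., and
\begin{equation}\label{eq:arcsin}
\big|\E_g[v_j(b)v_{j'}(b)]\big|=\frac2\pi\Big|\arcsin\frac{\psi_j\cdot\psi_{j'}}R\Big|\le\frac{|\psi_j\cdot\psi_{j'}|}R .
\end{equation}
Let $\lambda=2\log(16km^2)$. We claim that each of the following events has probability at least $7/8$:
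\begin{enumerate}
\item[(E1)] $\ip gZ\ge d'\sqrt{R/(2\pi)}$;
\item[(E2)] $\|Z\|_F^2\le16d'$;
\item[(E3)] for all $i$ and all $j\ne j'$, $\ |u_{j,i}\cdot u_{j',i}|\le\sqrt{\lambda D}$ and $|v_j\cdot v_{j'}|\le2d'\lambda^{(k-1)/2}/\sqrt R$.
\end{enumerate}

For (E1), write $\ip gZ=\sum_b\frac1J\sum_j|\psi_j\cdot g_b|$. Given the $u_{j,i}$, this is a sum of $d'$ independent terms with mean $\sqrt{2R/\pi}$ and second moment at most $R$. By Chebyshev's inequality, (E1) fails with probability at most $2\pi/d'\le1/8$.

For (E2), we have $\psi_j\cdot\psi_j=R$, and $\E(\psi_j\cdot\psi_{j'})^2=D^{k-1}=R$ for $j\neq j'$. By Eq.(\ref{eq:arcsin}),
\[
\E\|Z\|_F^2\le\frac{d'}{J^2R}\sum_{j,j'}\E(\psi_j\cdot\psi_{j'})^2\le d'\Big(\frac RJ+1\Big)\le2d',
\]
and Markov's inequality applies.

For (E3), apply Hoeffding's inequality to each $u_{j,i}\cdot u_{j',i}$, and conditionally on the $u_{j,i}$ to each $v_j\cdot v_{j'}$. Outside an event of probability $2km^2e^{-\lambda/2}=1/8$, the first bound in (E3) holds and $|v_j\cdot v_{j'}|\le d'|\psi_j\cdot\psi_{j'}|/R+\sqrt{\lambda d'}$. The first bound gives $|\psi_j\cdot\psi_{j'}|\le\lambda^{(k-1)/2}\sqrt R$. Together with $R\le d'$, this gives the second.

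Now choose
\[
\sigma^2=c_1^2\min\Big\{\frac1D,\frac\mu{\sqrt{\lambda D}}\Big\},\qquad
\tau^2=\frac{c_1^2}{d'}\min\Big\{1,\frac{\mu\sqrt R}{\lambda^{(k-1)/2}}\Big\}.
\]
Every unit has squared norm at most $kc_1^2$. So the block diagonal part $B$ of the Gram matrix, with one block per group, has norm at most $2^kkc_1^2\le1$. Under (E3), inner products between different groups are at most $(k+1)c_1^2\mu\le\mu$ in absolute value. By Lemma~\ref{lem:complete}, the values are then realized in $\F$.

Put $\gamma=4\Delta\sqrt{J/R}$. Let $T$ be the set of all vectors of values of members of $\F$ that lie in $[-\frac12,\frac12]^N$ and have $\|\cdot\|_N$-norm at most $\gamma$. This set is not random, contains zero and has diameter at most $2\gamma$. With probability at least $5/8$ all three events hold. In that case $\Delta\sqrt JZ\in T$ and $\ip g{\Delta\sqrt JZ}\ge\gamma N/(4\sqrt{2\pi})$. Hence $\E\sup_{t\in T}\ip gt\ge c\gamma N$, and by Lemma~\ref{lem:test} the level $\min\{\gamma^2,N/n\}$ is unavoidable. Finally,
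\[
\gamma^2\asymp\frac{m\,\sigma^{2(k-1)}\tau^2}R
\ge\frac{c\,m}{\lambda^{k-1}Rd}\min\Big\{\frac1R,\frac{\mu^{k-1}}{\sqrt R}\Big\}\min\{1,\mu\sqrt R\}
=\frac{c\,\Phi(R)}{\lambda^{k-1}Rd},
\]
where the last step uses $\mu^{k-1}\le\mu$. Since $\lambda^{k-1}\le C\ell^2$, the lemma follows.
\end{proof}

\end{document}
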